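\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{\bf A Characterization of Hoffman's Error Bound for Linear Complementarity Systems on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Consider a system on a Banach space made of a linear operator equation, finitely many linear inequalities, and finitely many linear complementarity conditions. We determine when it satisfies Hoffman's error bound with one constant for all solvable right-hand sides. This happens if and only if the operator has a closed range, no two complementary cones cross, and an exchange property holds. The last property has to be tested only in corank at most two. We assume neither nondegeneracy, nor convexity, nor any balance between equations and unknowns. The bound forces the set of solvable right-hand sides to be a bi-Lipschitz image of a Banach space or of a closed half-space. For rational finite-dimensional data, deciding the bound is coNP-complete. For affine variational inequalities on Hilbert spaces with finitely many linearly independent constraints, the results tell exactly when the local error bound of Lim, Tuan and Yen is uniform in the linear term.
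\end{quote}

\section{Introduction}

\textit{Hoffman's theorem}~\cite{Hoffman} bounds the distance to the solution set of a linear inequality system by a multiple of the residual. Much of its strength comes from uniformity: one constant serves all points and all solvable right-hand sides. Equivalently, the solution map is Lipschitzian on its domain~\cite{WW}. The theorem remains true on Banach spaces in the presence of an operator equation with a closed range; see~\cite{Ioffe} and~\cite[Theorem~2.207]{BS}.

\medskip
Yen and Yang~\cite{YY} asked for existence, stability and error bound theorems for \textit{infinite-dimensional affine variational inequalities} (AVIs). Lim, Tuan and Yen~\cite{LTY} obtained a local error bound on Hilbert spaces, extending the one of Luo and Tseng~\cite{LT}. Like Robinson~\cite{Robinson}, they split the complementarity conditions into convex pieces and applied Hoffman's theorem to each piece. Uniformity is lost in this process, because the admissible size of the residual depends on the right-hand side. The loss can be real. For the problem $x\ge0$, $q\ge0$, $xq=0$ with a given $q>0$, the only solution is $0$, while every $x\ge q$ has residual $q$. This leads to the question of the present paper: \textit{which linear systems with complementarity conditions keep the full conclusion of Hoffman's theorem?}

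\medskip
The closest earlier results are finite-dimensional and treat three special situations. For AVIs that are solvable for every right-hand side, a Lipschitzian solution map is single-valued; see Murthy, Parthasarathy and Sabatini~\cite{MPSa}, Gowda and Sznajder~\cite{GS}, and Dontchev and Rockafellar~\cite{DR}. For linear complementarity problems whose solvable right-hand sides form a convex set, criteria were given in~\cite{MPS97} and by Yao and Yang~\cite{YaoYang}. For the standard linear complementarity problem with a square matrix, a Lipschitzian solution map has finite values; see Stone~\cite{Stone}. The idea of recognizing this case from sign patterns of principal pivotal transforms appears in Murthy, Parthasarathy and Sriparna~\cite{MPS98}.

\medskip
The setting of~\cite{LTY} does not reduce to these situations. Factoring out an operator with a closed range leaves a rectangular complementarity system of arbitrary shape. Its solution sets may have positive dimension, and its solvable right-hand sides may form a nonconvex set of any codimension. Determinants and solution counts are then unavailable. We know of no earlier criterion that covers such systems.

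\medskip
We answer the question in three steps. First, the system is reduced to a finite family of pairs of vectors in the cokernel of its operator. Second, we prove a local-to-global theorem for such families. It says that a failure of the error bound is always visible either as a crossing of two complementary cones or in a subproblem of dimension at most two. Third, we use the error bound to determine the shape of the set of solvable right-hand sides.

\medskip
The main results are stated in Section~\ref{S2}. Section~\ref{S3} studies paired families of vectors and contains most of the work. The main results are deduced in Section~\ref{S4}.

\section{Preliminaries and the Main Results}\label{S2}

Let $X$ and $Z$ be real Banach spaces, and let $l,m\ge0$ be integers. Put
$$\Gamma=\{(s,t)\in\R^2_+:st=0\},\qquad P=Z\times\R^l\times(\R^2)^m,\qquad \Omega=\{0\}\times\R^l_+\times\Gamma^m .$$
The space $P$ carries the sum norm. Given a bounded linear operator $A:X\to P$ and a vector $p\in P$, consider the \textit{complementarity system}
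\begin{equation}\label{sys}
Ax+p\in\Omega .
\end{equation}
Its solution set is denoted by $S(p)$, and $\dom S=\{p:S(p)\ne\emptyset\}$. The error bound in question is
\begin{equation}\label{eb}
d(x,S(p))\le c\,d(Ax+p,\Omega).
\end{equation}
A multifunction $S$ is \textit{Lipschitzian on its domain} if there is $c>0$ with $d(x,S(p'))\le c\|p-p'\|$ for all $p,p'\in\dom S$ and $x\in S(p)$. It is \textit{lower semicontinuous on its domain} if $d(x,S(p_n))\to0$ whenever $x\in S(p)$ and $\dom S\ni p_n\to p$.

\medskip
Let $E=\{1,\bar1,\dots,k,\bar k\}$, where $\bar{\bar e}=e$. A \textit{paired family} is a family of vectors $v=(v_e)_{e\in E}$ in a real vector space. Its linear hull is denoted by $V$. For $\sigma\subset E$, put $\bar\sigma=\{\bar e:e\in\sigma\}$. We abbreviate $\sigma\cup\{e\}$ and $\sigma\setminus\{e\}$ to $\sigma+e$ and $\sigma-e$.

A \textit{face} is a set $\sigma\subset E$ with $\sigma\cap\bar\sigma=\emptyset$. An element $e$ is \textit{free} for $\sigma$ if $e\notin\sigma\cup\bar\sigma$. A face without free elements is \textit{full}. The sets of linear, nonnegative, and strictly positive combinations of $(v_e)_{e\in\sigma}$ are denoted by $[\sigma]$, $\pos\sigma$, and $\ri\sigma$. All three equal $\{0\}$ when $\sigma=\emptyset$. Two faces \textit{meet} if $\ri\sigma\cap\ri\tau\ne\emptyset$. For a face $\sigma$, define
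$$K(\sigma)=[\sigma]+\bigcup\{\pos\tau:\ \tau\text{ is a face},\ \tau\supset\sigma\},\qquad K=K(\emptyset).$$
Thus $K$ is the union of the \textit{complementary cones} $\pos\tau$, where $\tau$ is full. The \textit{rank} $r$ of the family is the largest value of $\dim[\sigma]$ over all faces. The \textit{corank} of $\sigma$ is $r-\dim[\sigma]$.

\begin{Definition}{\rm A paired family is \textit{noncrossing} if any two full faces that meet have the same linear hull. It has the \textit{exchange property} at a face $\sigma$ if, for every $e$ free for $\sigma$,
\begin{equation}\label{ex}
v_e\in K(\sigma+\bar e)\quad\Longleftrightarrow\quad v_{\bar e}\in K(\sigma+e).
\end{equation}}
\end{Definition}

We attach to~\eqref{sys} a family with $k=l+m$ pairs. For an inequality with index $i$, let $g_i=g_{\bar i}\in P$ be the unit vector of its coordinate. For a complementarity condition with index $i$, let $g_i,g_{\bar i}$ be the unit vectors of its two coordinates. The \textit{family of the system} is $v_e=\pi(g_e)$, where $\pi:P\to P/A(X)$ is the algebraic quotient map. Note that $\dom S=\pi^{-1}(K)$.

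\begin{Theorem}\label{T1}
The following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] There is $c>0$ such that~\eqref{eb} holds for all $x\in X$ and $p\in\dom S$.
\item[{\rm(b)}] There are $c,\varepsilon>0$ such that~\eqref{eb} holds for all $x\in X$ and $p\in\dom S$ with $d(Ax+p,\Omega)\le\varepsilon$.
\item[{\rm(c)}] $S$ is Lipschitzian on its domain.
\item[{\rm(d)}] $S$ is lower semicontinuous on its domain.
\item[{\rm(e)}] $A$ has a closed range, and the family of the system is noncrossing and has the exchange property at every face.
\item[{\rm(f)}] $A$ has a closed range, and the family of the system is noncrossing and has the exchange property at every face of corank at most two.
\end{itemize}
If $\dom S$ has a nonempty interior, the closed range and noncrossing requirements can be omitted from {\rm(e)} and {\rm(f)}.
\end{Theorem}

The domain of a general Lipschitzian polyhedral multifunction can be any finite union of polyhedra. For complementarity systems there are only two shapes.

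\begin{Theorem}\label{T2}
If the statements of Theorem~\ref{T1} hold, then $\dom S$ is bi-Lipschitz homeomorphic to $A(X)\times\R^r$ or to $A(X)\times\R^{r-1}\times\R_+$.
\end{Theorem}

Now let $X$ be a Hilbert space, let $M:X\to X$ be a bounded linear operator, and let $C=\{x:\langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\}$. Denote by $C^*(q)$ the set of all $x\in C$ with $\langle Mx+q,x'-x\rangle\ge0$ for every $x'\in C$. The residual is $R_q(x)=x-P_C(x-Mx-q)$, where $P_C$ is the metric projection onto $C$.

\begin{Theorem}\label{T3}
Suppose that $x_1^*,\dots,x_m^*$ are linearly independent. Let $X_0$ be their orthogonal complement, and choose $h_j\in X$ with $\langle x_i^*,h_j\rangle=-\delta_{ij}$. Let $v_i$ and $v_{\bar i}$ be the classes of $Mh_i$ and $x_i^*$ in $X/M(X_0)$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] There are $c,\varepsilon>0$, independent of $q$, such that $d(x,C^*(q))\le c\|R_q(x)\|$ whenever $C^*(q)\ne\emptyset$ and $\|R_q(x)\|\le\varepsilon$.
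\item[{\rm(b)}] The same holds with $\varepsilon=+\infty$.
\item[{\rm(c)}] $C^*$ is Lipschitzian on its domain.
\item[{\rm(d)}] $M$ has a closed range, and $v$ is noncrossing and has the exchange property at every face of corank at most two.
\end{itemize}
In that case $\dom C^*$ is bi-Lipschitz homeomorphic to a Hilbert space or to a closed half-space of a Hilbert space.
\end{Theorem}

If the $x_i^*$ are dependent, Theorem~\ref{T1} still applies to the Lagrange multiplier system of the AVI, with both $q$ and the $\alpha_i$ as parameters. We make no claim about $C^*$ itself in that case.

\begin{Corollary}\label{C1}
For finite-dimensional systems~\eqref{sys} with a rational matrix $A$, deciding statement {\rm(a)} of Theorem~\ref{T1} is coNP-complete.
\end{Corollary}

Every paired family is the family of a system: take $Z=\{0\}$, $l=0$, and let $A$ be the inclusion into $\R^{2k}$ of the space of linear relations among the $v_e$. Every paired family also occurs in Theorem~\ref{T3} with $X=\ell^2$. Indeed, choose a bounded surjection $\pi_0:X\to V$ with $\pi_0x_i^*=v_{\bar i}$, and an operator $M$ that maps $X_0$ onto $\ker\pi_0$ and satisfies $\pi_0Mh_i=v_i$. So the following examples concern both theorems.

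\begin{enumerate}
\item If $v_i=v_{\bar i}$ for all $i$, then the family is noncrossing and~\eqref{ex} always holds. This is the case $m=0$ of~\eqref{sys}, that is, Hoffman's theorem.
\item In $\R^2$, take $v_1=(1,-1)$, $v_{\bar1}=(-1,-1)$, and any positive number of further pairs in $\{(s,t):t>|s|\}$. Then $K(\sigma)=\R^2$ unless $\sigma$ is $\emptyset$, $\{1\}$ or $\{\bar1\}$. Both sides of~\eqref{ex} are false for $\sigma=\emptyset$, $e=1$. Hence the error bound holds, although $K=\{t\ge-|s|\}$ is not convex.
\item Corank two cannot be replaced by corank one. For $v_1=(1,0)$, $v_{\bar1}=(1,1)$, $v_2=v_{\bar2}=(0,1)$, the family is noncrossing and~\eqref{ex} fails only at $\sigma=\emptyset$.
\item The noncrossing condition cannot be dropped. Let $k\ge2$ and let $\sum v_i=\sum v_{\bar i}$ be the only linear relation, up to a factor. Both sides of~\eqref{ex} are always false, but $\{1,\dots,k\}$ and $\{\bar1,\dots,\bar k\}$ meet and have different linear hulls.
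\end{enumerate}

\section{Properties of Paired Families}\label{S3}

Fix a paired family $v$ and a norm on $V$. The map
$$F:\R^k\to V,\qquad F(u)=\sum_{i=1}^k\big(u_i^+v_i+u_i^-v_{\bar i}\big),$$
where $t^\pm=\max\{\pm t,0\}$, has image $K$. The \textit{face of $u$} contains $i$ when $u_i>0$ and $\bar i$ when $u_i<0$.

By a \textit{conical polyhedron} we mean a finite union $Y$ of polyhedral convex cones in a finite-dimensional space. For $y\in Y$, let $T(Y,y)$ be the set of all $z$ with $y+tz\in Y$ for all small $t>0$. Near $y$, the sets $Y$ and $y+T(Y,y)$ coincide. We will use the following fact.

\medskip
\noindent(Q) \textit{There is $\kappa>0$ such that any $y,y'\in Y$ are joined in $Y$ by a polygonal path of length at most $\kappa\|y-y'\|$.}

\medskip
\noindent Indeed, let $y$ and $y'$ lie in the convex pieces $Y_1$ and $Y_2$. The finite-dimensional Hoffman theorem gives $z\in Y_1\cap Y_2$ with $\|y-z\|\le{\rm const}\cdot d(y,Y_2)$, and we join $y$ to $y'$ through $z$.

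\begin{Definition}{\rm The family $v$ is \textit{regular} if $K(\sigma)=K(\tau)$ whenever the faces $\sigma$ and $\tau$ meet.}
\end{Definition}

For a convex image, the equivalence of openness and the Lipschitzian property in the next lemma is due to Gowda and Sznajder~\cite{GS}.

\begin{Lemma}\label{L1}
The following are equivalent: {\rm(i)} $v$ is regular; {\rm(ii)} $F^{-1}$ is Lipschitzian on $K$; {\rm(iii)} $F:\R^k\to K$ is open. In that case $T(K,y)=K(\sigma)$ for every face $\sigma$ and every $y\in\ri\sigma$.
\end{Lemma}

\noindent{\bf Proof.} Let $u$ have the face $\sigma$. Then $F(u')-F(u)\in K(\sigma)$ for $u'$ near $u$. Conversely, by Carath\'eodory's theorem, there is a constant $c$ depending only on $v$ with the following property: for each $z\in K(\sigma)$ there is $w\in\R^k$ such that
\begin{equation}\label{lift}
\|w\|\le c\|z\|,\qquad F(u+tw)=F(u)+tz\quad\text{for small }t\ge0 .
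\end{equation}
If $y\in\pos\tau$, then $y\in\ri\sigma$ for some $\sigma\subset\tau$, and $T(\pos\tau,y)=\pos\tau+\R y\subset K(\sigma)$. Therefore $T(K,y)=\bigcup\{K(\sigma):y\in\ri\sigma\}$. So (i) is equivalent to the formula in the last sentence of the lemma. That formula follows from (iii) by the first observation above. Clearly (ii) implies (iii).

Assume (i). Let $F(u)=y$, and suppose that the segment $y_t=y+t(y'-y)$, $0\le t\le1$, lies in $K$. The set of all $t$ with $d(u,F^{-1}(y_t))\le ct\|y'-y\|$ is closed and contains $0$. For $t<1$ we have $y'-y\in T(K,y_t)$, so~\eqref{lift} applies with $z=y'-y$ at every point of $F^{-1}(y_t)$. Hence the largest element of the set is $1$. Now (Q) gives (ii). $\hfill\square$

\medskip
The \textit{contraction} $v/\sigma$ by a face $\sigma$ is the paired family of the classes in $V/[\sigma]$ of the vectors $v_e$ with $e$ free for $\sigma$. Its cone at a face $\tau$ is $K(\sigma\cup\tau)/[\sigma]$. Since $\ri\sigma-\ri\sigma=[\sigma]$, two faces $\tau,\tau'$ meet in $v/\sigma$ if and only if $\sigma\cup\tau$ and $\sigma\cup\tau'$ meet in $v$. In particular, contractions of a regular family are regular.

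The next lemma is a polyhedral form of the classical flow-invariance argument of Nagumo. It holds for every paired family.

\begin{Lemma}\label{L2}
If $w\in V$ and $K(\sigma)+\R_+w\ne K(\sigma)$, then there is a face $\omega\supset\sigma$ such that $w\notin K(\omega)$ and $v_f\in[\omega]-(0,\infty)w$ for every $f$ free for $\omega$.
\end{Lemma}

\noindent{\bf Proof.} Every $y\in K(\sigma)$ lies in $[\sigma]+\ri\tau$ for some face $\tau\supset\sigma$. If $w\in K(\tau)$, then $y+tw\in K(\sigma)$ for small $t>0$. Some ray with direction $w$ leaves the closed set $K(\sigma)$, and its first exit point yields a face $\tau\supset\sigma$ with $w\notin K(\tau)$. Let $\omega$ be maximal among such faces.

Let $f$ be free for $\omega$. By maximality and the argument just given, a ray with direction $w$ can leave $K(\omega)$ only at a point of $[\omega]$. If $v_f\notin[\omega]+\R w$, it follows that $v_f+tw\in K(\omega)$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $w\in K(\omega)$, a contradiction. So $v_f\in[\omega]+sw$ for some $s\in\R$. If $s>0$, then again $w\in K(\omega)$. If $s=0$, then $K(\omega+f)\subset K(\omega)$, contrary to maximality. $\hfill\square$

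\begin{Theorem}\label{A}
A regular family is noncrossing and has the exchange property at every face. Conversely, a noncrossing family that has the exchange property at every face of corank at most two is regular.
\end{Theorem}

\noindent{\bf Proof.} Let $v$ be regular. It is noncrossing because $K(\sigma)=[\sigma]$ for a full face. By contraction, it suffices to prove~\eqref{ex} for $\sigma=\emptyset$. Let $v_e\in K(\{\bar e\})$. Then $v_e=z+tv_{\bar e}$, where $t\in\R$ and $z\in\pos\tau$ for a face $\tau$ for which $e$ is free. If $t<0$, then $v_{\bar e}=(z-v_e)/|t|\in K(\{e\})$. If $t\ge0$, then $v_e+\R_+v_{\bar e}\subset K$, so $v_{\bar e}\in T(K,v_e)=K(\{e\})$. The reverse implication is symmetric.

We prove the converse by induction on $k$, the case $k=0$ being trivial. From now on, \eqref{ex} is used only at faces of corank at most two.

\smallskip
{\sc Claim 1}\ \textit{Every full face has corank zero.}

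Let $\sigma+e$ be a full face of corank zero, where $e\notin\sigma$. If $\sigma+\bar e$ had positive corank, we would have $v_{\bar e}\in[\sigma]$ and $v_e\notin[\sigma]=K(\sigma+\bar e)$, contrary to~\eqref{ex}. Any full face is reached from any other by such single changes. This proves the claim, and the noncrossing property has not been used.

\smallskip
By Claim~1, contraction preserves coranks, so contractions inherit the hypotheses. By induction, $v/\sigma$ is regular for every $\sigma\ne\emptyset$. Consequently, two faces that meet and have a common element have the same cone $K(\cdot)$. Moreover, Lemma~\ref{L1} gives
\begin{equation}\label{tan}
K(\tau)=T(K(\sigma),y)\qquad\text{if }\emptyset\ne\sigma\subset\tau\text{ and }y\in\ri\tau .
\end{equation}
Let $L(\sigma)=\{w:K(\sigma)+\R w=K(\sigma)\}$. This is a subspace containing $[\sigma]$. By~\eqref{tan}, $L(\sigma)\subset L(\tau)$ when $\emptyset\ne\sigma\subset\tau$.

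Call a pair of faces $(\sigma,\tau)$ \textit{bad} if they meet and $K(\sigma)\ne K(\tau)$. Formula~\eqref{tan} has the following consequence.

\medskip
\noindent(H) \textit{If $(\sigma,\tau)$ is bad and the nonempty faces $\sigma'\subset\sigma$, $\tau'\subset\tau$ meet, then $(\sigma',\tau')$ is bad.}

\medskip
{\sc Claim 2}\ \textit{If $0\in\ri\tau$, then $K(\tau)=K$.}

Here $[\tau]=\pos\tau$, so $K(\tau)\subset K\subset K(\tau)+\pos\bar\tau$. It remains to show that $K(\tau)+\R_+v_{\bar e}=K(\tau)$ for each $e\in\tau$. Otherwise Lemma~\ref{L2} gives $\omega\supset\tau$ with $v_{\bar e}\notin K(\omega)$, and $\omega$ has corank at most one by Claim~1. Since $v_e\in[\tau-e]$, we have $v_e\in[\omega-e]=[\omega]$. This contradicts~\eqref{ex} at $\omega-e$.

\medskip
Suppose that $v$ is not regular. Let $(\sigma,\tau)$ be any bad pair that is minimal under componentwise inclusion. Fix $y\in\ri\sigma\cap\ri\tau$ and put $W=[\sigma]+[\tau]$.

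\smallskip
{\sc Claim 3}\ \textit{Both faces are nonempty, each indexes linearly independent vectors, and}
\begin{equation}\label{dim}
\dim W=|\sigma|+|\tau|-1 .
\end{equation}
\textit{The pair can be ordered so that $W\not\subset L(\sigma)$. Furthermore,}
\begin{equation}\label{key}
\text{\textit{every face $\omega\supset\sigma$ with $W\not\subset L(\omega)$ is contained in $\bar\tau$.}}
\end{equation}

By Claim~2, $y\ne0$, so the faces are nonempty. If the vectors of $\sigma$ were dependent, Carath\'eodory's theorem would give a nonempty $\sigma'\subsetneq\sigma$ with $y\in\ri\sigma'$. Then $K(\sigma')=K(\sigma)$, contrary to minimality. The same applies to $\tau$. If $\dim([\sigma]\cap[\tau])\ge2$, the pointed cone $\pos\sigma\cap\pos\tau$ has a nonzero boundary point in the space $[\sigma]\cap[\tau]$. This point yields a smaller pair of nonempty faces that meet, and that pair is bad by (H). So~\eqref{dim} holds.

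If $\bar e\notin\sigma\cup\tau$, then $\sigma+e$ and $\tau+e$ are faces that meet at $y+v_e$ and share $e$. Hence
\begin{equation}\label{add}
K(\sigma+e)=K(\tau+e)\quad\text{and}\quad W\subset L(\sigma+e).
\end{equation}
Applying this to an element $e\in\omega\setminus\bar\tau$ proves~\eqref{key}.

Finally, suppose that $W\subset L(\sigma)\cap L(\tau)$. If there is $e\in\tau\setminus\bar\sigma$, then~\eqref{add} and~\eqref{tan} give
$$K(\tau)=K(\sigma+e)=T(K(\sigma),y+v_e)=K(\sigma),$$
because $y+v_e\in L(\sigma)$. The case $\sigma\not\subset\bar\tau$ is symmetric. If $\tau=\bar\sigma$, the two faces have the same free elements, so $K(\sigma)=K(\sigma)+W=K(\tau)+W=K(\tau)$. Each case contradicts badness, and the claim is proved.

\smallskip
We order the pair as in Claim~3. By~\eqref{key}, $\bar\sigma\subset\tau$. Put $\rho=\tau\setminus\bar\sigma$.

\smallskip
{\sc Claim 4}\ \textit{Every full face $\mu\supset\sigma$ satisfies $W\subset[\mu]$.}

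Suppose not. By~\eqref{key}, $\mu=\bar\tau$. So $\tau$ is full, $K(\tau)=[\tau]$, and $|\tau|=r$. If $\rho=\emptyset$, then $\sigma=\mu$, and the noncrossing property gives $W=[\mu]$, a contradiction.

So $\rho\ne\emptyset$. By~\eqref{add}, $W\subset K(\sigma+e)=[\tau]$ for $e\in\rho$. Thus $W=[\tau]$, and $\sigma=\{\bar g\}$ is a singleton by~\eqref{dim}. If $|\rho|\ge2$, each element of $\bar\rho$ is free for $\sigma+e$ for some $e\in\rho$, so its vector lies in $W$. Then $[\mu]\subset W$, and equality follows from Claim~1, a contradiction.

If $\rho=\{e\}$, then $r=2$ and $v_{\bar g}=\alpha v_g+\beta v_e\in K(\{g\})$ with $\alpha,\beta>0$. By~\eqref{ex} at the empty face,
$$v_g\in K(\{\bar g\})=\R v_{\bar g}+(\R_+v_e\cup\R_+v_{\bar e}).$$
But $v_g\notin\R v_{\bar g}+\R_+v_e$. Hence $v_g\in[\mu]$, and $W=\R v_g+\R v_{\bar g}\subset[\mu]$. This contradiction proves the claim.

\smallskip
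Since $W\not\subset L(\sigma)$, Lemma~\ref{L2} applies to some $w\in W$ and gives a face $\omega$. By~\eqref{key}, $\omega\subset\bar\tau$. By Claim~4, $\omega$ is not full. So every full face containing $\omega$ spans $U=[\omega]+\R w$. Therefore $\dim U=r$ and $W\subset U$. Each element of $E$ lies in $\omega$, or is free for $\omega$, or lies in $\bar\omega\subset\tau$. It follows that $U=V$. Thus \textit{every full face spans $V$}.

Call a face $\omega'$ a \textit{wall} if there is a nonzero linear functional $\varphi$ on $V$ with $\ker\varphi=[\omega']$ and $\varphi(v_f)>0$ for every $f$ free for $\omega'$. A wall is not full, so $K(\omega')=\{\varphi\ge0\}$. We have found a wall $\omega$ with
\begin{equation}\label{wall}
\sigma\subset\omega\subset\bar\tau,\qquad W\not\subset[\omega].
\end{equation}

{\sc Claim 5}\ \textit{Let $\omega'$ be a wall with functional $\varphi$, let $e\in\omega'$, and let $\varphi(v_{\bar e})<0$. Then $\omega''=\omega'-e+\bar e$ is a wall whose functional is negative at $v_e$.}

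By~\eqref{ex} at $\omega'-e$, we have $v_e\notin K(\omega'')$. Since $[\omega'']+\R v_e=V$, there is a functional $\psi$ with kernel $[\omega'']$ and $\psi(v_e)<0$. Necessarily $\psi(v_f)\ge0$ for every free $f$. Suppose that $\psi(v_f)=0$ for such an $f$. As $\varphi(v_f)\ne0$, we get $v_{\bar e}\in[\omega'-e+f]\subset K(\omega'+f)$. Then~\eqref{ex} at $\omega'-e+f$ gives $v_e\in K(\omega''+f)\subset\{\psi\ge0\}$, which is false.

\smallskip
{\sc Claim 6}\ \textit{We have $|\tau|=r$.}

Otherwise~\eqref{wall} shows that $|\tau|=r-1$, that $\omega=\bar\tau$, and that the vectors of $\omega$ are independent. Let $\varphi$ be the functional of $\omega$.

Let $e\in\bar\rho$. We first find $f\ne e$, free for $\omega-e$, with $K(\omega-e+f)\ne V$. If $\varphi(v_{\bar e})<0$, take $f=\bar e$ and use Claim~5. If $\varphi(v_{\bar e})\ge0$, consider the vectors free for $\omega-e$ in the plane $V/[\omega-e]$. They span the plane and lie in a half-plane. The convex cone generated by them has two boundary rays, and each ray contains a nonzero generator. One of these two generators has an index $f\ne e$, and $K(\omega-e+f)$ lies in a half-space.

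By~\eqref{key}, the proper subspace $L(\omega-e+f)$ contains $W$. By~\eqref{dim}, it equals $W$, and $|\sigma|=1$. In particular $[\omega-e]\subset W$. If $|\rho|\ge2$, this yields $[\omega]=W$, contrary to~\eqref{wall}. So either $|\rho|=|\sigma|=1$ or $\rho=\emptyset$. In the latter case~\eqref{dim} gives $|\sigma|\le2$, and $|\sigma|=1$ is excluded because then $W=[\sigma]$. Thus in both cases $|\tau|=2$ and $r=3$.

Denote the vectors of $\tau$ by $a_1,a_2$ and their partners by $b_1,b_2$. In the rest of this claim we name elements of $E$ by their vectors. Positive rescaling of the vectors changes none of the cones. So we may assume that
$$a_1+a_2=b_1\quad\text{if }|\sigma|=1,\qquad a_1+a_2=b_1+b_2\quad\text{if }|\sigma|=2 .$$
By~\eqref{wall}, $\varphi(a_1)=-\varphi(a_2)\ne0$. Hence exactly one of $a_1,a_2$ lies in $K(b_1,b_2)$.

Let $a_1+a_2=b_1$. Then $K(a_1,a_2)=K(b_1,a_2)$, since these faces have the same linear hull and the same free elements. Three applications of~\eqref{ex} give
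\begin{align*}
a_1\in K(b_1,b_2)&\iff b_1\in K(a_1,b_2)\iff a_2\in K(a_1,b_2)\\
&\iff b_2\in K(a_1,a_2)=K(b_1,a_2)\iff a_2\in K(b_1,b_2),
\end{align*}
a contradiction.

Let $a_1+a_2=b_1+b_2$. By symmetry, assume that $\varphi(a_1)<0$. Let $(\xi,\eta,\zeta)$ be the coordinates in the basis $a_1,b_1,b_2$, so that $a_2=(-1,1,1)$. The wall $\{b_1,b_2\}$ has the functional $-\xi$. By Claim~5, $\{a_1,b_2\}$ is a wall with the functional $-\eta$, which is negative at $a_2$. By Claim~5 again, $\{a_1,a_2\}$ is a wall with the functional $\eta-\zeta$. So every vector of the remaining pairs satisfies $\xi<0$ and $\zeta<\eta<0$. Such vectors exist because $\omega$ is not full. Among them choose $c=(\xi_0,\eta_0,\zeta_0)$ with the largest ratio $\lambda=\zeta_0/\xi_0>0$.

The functional $\zeta-\lambda\xi$ vanishes at $b_1$ and $c$, is nonnegative at every vector free for $\{b_1,c\}$, and equals $-\lambda$ at $a_1$. Thus $a_1\notin K(b_1,c)$. On the other hand,
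$$(\eta_0-\zeta_0)\,b_1=c-(\xi_0+\zeta_0)\,a_1+|\zeta_0|\,a_2,$$
so $b_1\in K(a_1,c)$. This contradicts~\eqref{ex} at $\{c\}$ and proves the claim.

\smallskip
By Claim~6 and~\eqref{dim}, every minimal bad pair has, up to order, the form $(\{\bar g\},\tau)$ with $g\in\tau$, $|\tau|=r$ and $W=V$. Also $r\ge2$, because $W\not\subset L(\sigma)$.

\smallskip
{\sc Claim 7}\ \textit{Let $(\{\bar g\},\tau)$ be such a pair, and let $\omega\ni\bar g$ be any wall, with functional $\varphi$. Then $\varphi(v_e)>0$ for all $e\in\tau-g$, and $\varphi(v_g)<0$.}

By~\eqref{key}, $\omega\subset\bar\tau$. Let $e\in\tau-g$. If $e$ is free for $\omega$, there is nothing to prove. Otherwise $\bar e\in\omega$, and~\eqref{key} gives $K(\omega-\bar e+e)=V$. By Claim~5 this excludes $\varphi(v_e)<0$. It also excludes $\varphi(v_e)=0$, since then $\varphi$ would be nonnegative on that cone. The last assertion follows from $v_{\bar g}\in\ri\tau$ and $\varphi(v_{\bar g})=0$.

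\smallskip
Fix such a pair and the wall $\omega$ from~\eqref{wall}. By Claim~7, $\varphi(v_f)\ge0$ for every $f\ne g$, so $v_g\notin K(\{\bar g\})$. But $v_{\bar g}\in\pos\tau\subset K(\{g\})$. If $r=2$, this contradicts~\eqref{ex} at the empty face.

Let $r\ge3$. Choose $\bar e\in\omega$ with $v_{\bar e}\notin\R v_{\bar g}$, and put $y_t=(1-t)v_{\bar g}+tv_{\bar e}\ne0$. For small $t>0$, the point $y_t$ lies in the open cone $\ri\tau$. By~\eqref{tan}, $K(\{\bar g,\bar e\})\ne V$, since $K(\omega)\ne V$. So $(\{\bar g,\bar e\},\tau)$ is bad.

Let $t_0$ be the largest $t\le1$ with $y_t\in\pos\tau$. Then $y_{t_0}\in\ri\sigma'\cap\ri\tau'$ for some nonempty $\sigma'\subset\{\bar g,\bar e\}$ and $\tau'\subset\tau$, where $\sigma'=\{\bar e\}$ or $\tau'\ne\tau$. By (H), the pair $(\sigma',\tau')$ is bad, so it contains a minimal bad pair. One face of that pair has $r\ge3$ elements. Hence it must be $(\{\bar e\},\tau)$. Claim~7, applied to this pair and the same wall, gives $\varphi(v_g)>0$. This contradicts $\varphi(v_g)<0$. Therefore no bad pair exists. $\hfill\square$

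\medskip
Write $Y\cong Y'$ if there is a bijection between the conical polyhedra $Y,Y'$ that is linear on each member of a finite covering of $Y$ by polyhedral convex cones. The inverse has the same property, so the bijection is bi-Lipschitz by (Q). We need the following fact.

\medskip
\noindent(G) \textit{Let $r\ge2$ and $Y_1\cong Y_2\cong\R^{r-1}\times\R_+$. Suppose that $Y_1\cap Y_2\cong\R^{r-2}\times\R_+$ lies in the manifold boundaries of both $Y_1$ and $Y_2$. Then $Y_1\cup Y_2\cong\R^{r-1}\times\R_+$.}

\medskip
\noindent After passing to the links of the origin, this is the theorem that two piecewise linear $n$-balls whose intersection is an $(n-1)$-ball in both boundaries have a piecewise linear $n$-ball as their union; see~\cite[Chapter~3]{RS}.

\begin{Theorem}\label{B}
If $v$ is regular, then $K\cong\R^r$ or $K\cong\R^{r-1}\times\R_+$.
\end{Theorem}

\noindent{\bf Proof.} We use induction on $k$, the case $k=0$ being trivial. Put $a=v_k$, $b=v_{\bar k}$ and $K'=F(\{u:u_k=0\})$. Then $K(\{k\})=K'+\R a$ and $K(\{\bar k\})=K'+\R b$. The theorem holds for the contractions by $\{k\}$ and $\{\bar k\}$. By Theorem~\ref{A} and Claim~1, contraction by a nonzero vector lowers the rank by one, and contraction by the zero vector preserves it.

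Suppose that $-a\in K'$, which includes the case $a=0$. Then $0\in\ri\tau$ for a face $\tau\ni k$. By regularity $K=K(\tau)$, so $K+\R a=K$. Hence $K=T(K,a)=K(\{k\})$, and the assertion follows by induction.

Now let $-a\notin K'$. For each $y$, the closed set $\{t:y-ta\in K'\}$ is bounded above. So
$$h(y)=\max\{u_k:F(u)=y\}\qquad(y\in K)$$
is finite. The maximum is attained because $F^{-1}(y)$ is a finite union of polyhedra. The function $h$ is positively homogeneous, and it is continuous by Lemma~\ref{L1}(ii). By Fourier--Motzkin elimination, its graph is a Boolean combination of polyhedra. Thus $H=h^{-1}(0)$ is a conical polyhedron.

For $y\in K(\{k\})$ there is exactly one $t$ with $y-ta\in H$, namely the largest $t$ with $y-ta\in K'$. Therefore
$$H\cong K(\{k\})/\R a,\qquad \{h\ge0\}=H+\R_+a,\qquad h(z+ta)=t\quad(z\in H,\ t\ge0).$$
By induction, $H\times\R_+\cong\R^{r-1}\times\R_+$. This finishes the proof if $h\ge0$ on $K$.

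Otherwise $N=\{h<0\}$ is nonempty, and $b\ne0$. The set $N$ is open in $K$ and disjoint from $K'$. For $y\in N$, the number $-h(y)$ is the least $s>0$ with $y-sb\in K'$. We claim that
\begin{equation}\label{hair}
h(y+tb)=h(y)-t\qquad\text{for all }y\in N,\ t\ge h(y).
\end{equation}
All these points lie in $K$. The set of $t>h(y)$ for which equality holds contains $0$ and is relatively closed. It is also open, since near such a $t$ the line $y+\R b$ stays in $N$ and does not meet $K'$. Connectedness and continuity give~\eqref{hair}.

Put $D=\{z:z+b\in K,\ h(z+b)=-1\}$. By~\eqref{hair}, we have $D\subset H$, $N=D+(0,\infty)b$, and $h(z+tb)=-t$ for $z\in D$, $t\ge0$. It follows that the closed set $D$ is a cone, hence a conical polyhedron. In particular $0\in D$, so $b\in N$. All points of $K$ near $b$ lie in $N$, whence
$$K(\{\bar k\})=T(K,b)\subset D+\R b\subset K'+\R b=K(\{\bar k\}).$$
Two distinct points of $D$ cannot differ by a multiple of $b$, because $h$ vanishes on $D$. Thus $D\cong K(\{\bar k\})/\R b$. The map $(z,t)\mapsto z+t^+a+t^-b$ shows that
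$$K\cong(H\times\R_+)\cup(D\times\R_-).$$
By induction, each of $D$ and $H$ is equivalent to $\R^{r-1}$ or to a half-space of $\R^{r-1}$. If $D\cong\R^{r-1}$, then $D=H$ by invariance of domain and the closedness of $D$. In that case $K\cong\R^r$. If $D$ is equivalent to a half-space, apply (G). $\hfill\square$

\section{Proofs of the Main Results}\label{S4}

We use the following consequence of the open mapping theorem: if the range of a bounded operator between Banach spaces has finite codimension, then it is closed.

\medskip
{\bf Proof of Theorem~\ref{T1}.} Statements (a) and (b) are equivalent because both sides of~\eqref{eb} are positively homogeneous in $(x,p)$. If $x\in S(p')$, then $d(Ax+p,\Omega)\le\|p-p'\|$, so (a) implies (c). For any $x\in X$ and $\delta\in\Omega$ we have $x\in S(\delta-Ax)$, so (c) implies (a). Clearly (c) implies (d). By Theorem~\ref{A}, each of (e) and (f) says that $A(X)$ is closed and $v$ is regular. We show that this follows from (d) and implies (c).

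Let $G(u)=\sum_i(u_i^+g_i+u_i^-g_{\bar i})$, so that $F=\pi\circ G$. Give $\R^k$ the sum norm. The map $G:\R^k\to\Omega$ is nonexpansive. For all $u\in\R^k$ and $\delta\in\Omega$ there is $u'$ with
\begin{equation}\label{Glift}
G(u')=\delta,\qquad\|u'-u\|=\|\delta-G(u)\|.
\end{equation}
Indeed, $u'_i$ is determined by $\delta$ for a complementarity index, and for an inequality index we keep the sign of $u_i$. Fix a linear map $j:V\to P$ with $\pi\circ j={\rm id}$.

Assume (d). Lower semicontinuity at $p=0$, $x=0$, together with homogeneity, gives $c>0$ with the following property. Every $y\in A(X)$ can be written as $Ax-\delta$, where $\delta\in\Omega$ and $\|x\|+\|\delta\|\le c\|y\|$. Every point of $\overline{A(X)}$ is the sum of an absolutely convergent series in $A(X)$. Hence $\overline{A(X)}\subset A(X)+{\rm span}\,\Omega$. So $A(X)$ has finite codimension in its closure, and is therefore closed.

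Next, let $y_n\to F(u)$ in $K$. The points $p_n=G(u)+j(y_n-F(u))$ lie in $\dom S$ and tend to $G(u)$, and $0\in S(G(u))$. Choose $x_n\in S(p_n)$ with $x_n\to0$. Applying~\eqref{Glift} to $\delta=Ax_n+p_n$, we get $u_n\to u$ with $F(u_n)=y_n$. Thus $F$ is open onto $K$, and $v$ is regular by Lemma~\ref{L1}.

Conversely, let $A(X)$ be closed and $v$ be regular. Let $Ax+p=G(u)$ and $p'\in\dom S$. Lemma~\ref{L1} gives $u'$ with $F(u')=\pi(p')$ and $\|u'-u\|\le c\|p'-p\|$. The vector $G(u')-G(u)-(p'-p)$ lies in $A(X)$ and has norm at most $(c+1)\|p'-p\|$. By the open mapping theorem it equals $Az$ with $\|z\|\le c'\|p'-p\|$, where $c'$ depends only on $A$. Then $x+z\in S(p')$, which proves (c).

Finally, let $\dom S=\Omega-A(X)$ have a nonempty interior. Then $A(X)$ has finite codimension, so it is closed. Also $K$ has a nonempty interior in $V=P/A(X)$, so $r=\dim V$. By Claim~1, the exchange property in corank at most two makes every full face span $V$. The family is then noncrossing. $\hfill\square$

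\medskip
{\bf Proof of Theorem~\ref{T2}.} The map $(z,y)\mapsto z+j(y)$ is an isomorphism of the Banach space $A(X)\times V$ onto $\pi^{-1}(V)$. It carries $A(X)\times K$ onto $\dom S$. Now apply Theorem~\ref{B}. $\hfill\square$

\medskip
{\bf Proof of Theorem~\ref{T3}.} Since the $x_i^*$ are independent, a translation of $x$ and $q$ allows us to assume that all $\alpha_i$ vanish. Then (a) and (b) are equivalent by homogeneity. If $x\in C^*(q')$, then $\|R_q(x)\|\le\|q-q'\|$, so (b) implies (c).

For the converse, put $z=R_q(x)$. The equality $x-z=P_C(x-Mx-q)$ means that $x-z\in C^*(q+Mz-z)$. If $C^*$ is Lipschitzian with constant $c$ and $C^*(q)\ne\emptyset$, we obtain
$$d(x,C^*(q))\le\big(1+c\|M-I\|\big)\|z\| .$$

It remains to compare (c) and (d). Write $x=x_0+\sum s_ih_i$ with $x_0\in X_0$. For $\delta=(s_i,\lambda_i)_{i=1}^m$, put $B\delta=\sum(s_iMh_i+\lambda_ix_i^*)$. The normal cone to $C$ at $x$ is generated by the active $x_i^*$. So $x\in C^*(q)$ if and only if there are multipliers $\lambda_i$ with
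$$Mx_0+B\delta+q=0,\qquad\delta\in\Gamma^m .$$
This is the system~\eqref{sys} on $X_0\times\R^{2m}$ with $A(x_0,\delta)=(Mx_0+B\delta,\delta)$ and $p=(q,0)$. The multipliers are given by $\lambda_i=\langle Mx+q,h_i\rangle$, and
$$S(q,\eta)=S(q-B\eta,0)-(0,\eta).$$
Hence $C^*$ is Lipschitzian on its domain if and only if $S$ is.

The range of $A$ is the preimage of $M(X_0)$ under the bounded surjection $(q,\eta)\mapsto B\eta-q$. This surjection identifies the family of the system with the family in the statement. It also shows that $A$ has a closed range if and only if $M(X_0)$ is closed. As $X_0$ has finite codimension, the latter holds if and only if $M(X)$ is closed. So (c) and (d) are equivalent by Theorem~\ref{T1}.

Finally, $-\dom C^*$ is the preimage of $K$ under the quotient map $X\to X/M(X_0)$. The last assertion follows as in the proof of Theorem~\ref{T2}. $\hfill\square$

\medskip
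{\bf Proof of Corollary~\ref{C1}.} The family of the system can be computed in polynomial time. So can its rank, by matroid intersection. A violation of the noncrossing property is certified by two full faces and verified by linear programming. A violation of~\eqref{ex} in corank at most two is certified by $\sigma$ and $e$. It can be verified in polynomial time: if $\omega$ has corank at most two, then by Carath\'eodory's theorem $K(\omega)$ is the union of the cones $[\omega]+\pos\tau$ over the faces $\tau\supset\omega$ with $|\tau\setminus\omega|\le2$. By Theorem~\ref{T1}(f), the problem is in coNP.

For hardness we adapt the maximum cut reduction of Poljak and Rohn~\cite{PR}; see also~\cite{Coxson}. Let $\Delta$ be the Laplacian matrix of a graph on $n$ vertices, and let $\gamma$ be a positive integer. Put $B=\Delta/(4\gamma)$ and $\mathbf 1=(1,\dots,1)^T$. The map
$$F(u,w)=\big(u-B|w|,\ w-\|u\|_1\mathbf 1\big),\qquad u,w\in\R^n,$$
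comes from a rational paired family with $2n$ pairs, hence from a rational system of polynomial size. Solving $F(u,w)=(y,z)$ reduces to the scalar equation
$$\theta=\big\|\,y+B|z+\theta\mathbf 1|\,\big\|_1,\qquad\theta\ge0 .$$
The right-hand side is bounded in $\theta$ because $B\mathbf 1=0$. So the equation has a solution, and $F$ is onto. By Lemma~\ref{L1}, the family is regular if and only if $K(\sigma)=\R^{2n}$ for every face.

If this holds, then every full face is a basis, and the two free vectors of each face with $2n-1$ elements lie strictly on opposite sides of its linear hull. The converse follows from Lemma~\ref{L2}. Thus regularity means that the Jacobian determinants of $F$ on all orthants are nonzero and have the same sign. On the orthant with sign vectors $s,t\in\{\pm1\}^n$, the determinant is $1-s^TBt$. It equals $1$ for $t=\mathbf 1$. Since $\Delta$ is positive semidefinite, $\max_{s,t}s^T\Delta t=\max_ss^T\Delta s$, and this is four times the size of a maximum cut. Hence the family is regular if and only if the graph has no cut with at least $\gamma$ edges, which is a coNP-complete property. $\hfill\square$

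\end{document}
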